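# COMPLEMENTARITY OVER POLYHEDRAL CONES: SOLVABILITY BY A SHORT INDUCTION

Claude

*Autonomous unpublished manuscript*

ABSTRACT—A short proof is given of Berman's theorem that a feasible linear complementarity problem over a polyhedral cone and its polar, with a positive semidefinite complex matrix, has a solution.

The proof is an induction in which every subproblem is feasible, and it uses only elementary linear algebra.

**1. Introduction.** The following terms will be used.

(a) A set $P\subset C^n$ is a *polyhedral cone* if $P=AR^k_+$ for some matrix $A\in C^{n\times k}$.

(b) The *polar* of $P$ is $P^*=\{w\in C^n \mid \operatorname{Re} z^Hw\ge 0 \text{ for all } z\in P\}$.

(c) A matrix $M\in C^{n\times n}$, Hermitian or not, is *positive semidefinite* if $\operatorname{Re} z^HMz\ge0$ for all $z\in C^n$.

*Complementarity Problem:* Given a polyhedral cone $P\subset C^n$, a vector $q\in C^n$ and a matrix $M\in C^{n\times n}$, find $z$ satisfying

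$$z\in P,\qquad q+Mz\in P^* \tag{1}$$

and

$$\operatorname{Re} z^H(q+Mz)=0. \tag{2}$$

The problem is *feasible* if (1) can be satisfied. Berman [1, Theorem 7] proved that a feasible problem with $M$ positive semidefinite has a solution. The case of real data and $P=R^n_+$ is due to Cottle [2], and the case where $P$ is a product of sectors to McCallum [12].

The argument of [1], like the textbook argument for the real case [4, §3.1], minimizes the left side of (2) subject to (1). It needs the Frank–Wolfe theorem to obtain a minimizer, and a duality or multiplier theorem to show that the minimum is zero. One may instead perturb $M$ to $M+\varepsilon I$, which requires an existence theorem for the definite case and a passage to the limit. The constructive proofs [3], [10], [11] require an analysis of pivot steps and of their termination, including the degenerate cases.

Closest to the present note are the inductive arguments of Murty [13] for matrices with positive principal minors and of Fukuda and Terlaky [6] for sufficient matrices; see also [5] for linear programs. In these, two smaller problems are compared, each obtained by setting one variable of a complementary pair equal to zero. For a semidefinite matrix the smaller problems may be infeasible. The theorem of [6], which says more than ours in the real case, allows for this by providing either a solution or a dual certificate of infeasibility. The two smaller problems then have four combinations of outcomes.

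Our aim is to remove these alternatives by making both smaller problems feasible. The first is chosen at a boundary point of the feasible set. If its solution fails to solve the whole problem, that very solution shows the second to be feasible. Only one comparison remains, and no dual problem, pivot step, limit or form of Farkas' lemma is needed. Novelty is claimed only for this arrangement. The final comparison is the one used in [6] and [13], and the formulation by monotone affine subspaces is known, e.g. Güler [8] and Kojima, Shindoh and Hara [9].

Section 2 contains the induction. In Section 3, Berman's theorem is obtained from it by a substitution.

**2. Complementarity in monotone affine subspaces.** An affine subspace $L\subset R^k\times R^k$ is *monotone* if

$$(x-x')^T(y-y')\ge0\qquad\text{for all }(x,y),\,(x',y')\in L. \tag{3}$$

A point $(x,y)\in L$ is *feasible* if $x\ge0$ and $y\ge0$. It is a *solution* if

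$$x_i\ge0,\qquad y_i\ge0,\qquad x_iy_i=0 \tag{4}$$

for all $i\le k$, and a *partial solution* if (4) holds for all $i<k$.

THEOREM 1. *Let $L\subset R^k\times R^k$ be a monotone affine subspace of dimension $k$. If $L$ contains a feasible point, then it contains a solution.*

**Proof.** We use induction on $k$. For $k=0$ there is nothing to prove, so let $k\ge1$.

Choose a nonzero direction parallel to $L$. After a change of sign if necessary, some coordinate decreases in this direction. Move along it from a feasible point, by a step of length possibly zero, until the first of the decreasing coordinates reaches zero. This gives a feasible point $p$ at which some coordinate that is not constant on $L$ vanishes. The theorem is unchanged by renumbering the pairs $(x_i,y_i)$ or by interchanging $x$ and $y$, so we may assume that this coordinate is $x_k$.

The induction hypothesis enters through the following claim.

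(∗) *If $x_k$ is not constant on $L$ and vanishes at a feasible point, then it vanishes at a partial solution. The same holds for $y_k$.*

By symmetry it suffices to treat $x_k$. The affine subspace $L_0=\{(x,y)\in L\mid x_k=0\}$ has dimension $k-1$. The map $\pi$ that deletes $x_k$ and $y_k$ is one-to-one on $L_0$. For otherwise $L_0$ contains two points differing only in $y_k$, and hence a line $\{(u,v+te_k)\mid t\in R\}$, where $u_k=0$ and $e_k$ is the $k$th unit vector. Then (3) gives

$$(x-u)^T(y-v)-tx_k\ge0\qquad\text{for all }(x,y)\in L,\ t\in R,$$

which forces $x_k=0$ throughout $L$, a contradiction. Thus $\pi(L_0)\subset R^{k-1}\times R^{k-1}$ has dimension $k-1$. It contains a feasible point, and it is monotone because the $k$th term of the product in (3) is zero on $L_0$. By induction it contains a solution, whose preimage in $L_0$ is a partial solution. This proves (∗).

By (∗) there is a partial solution $(a,b)$ with $a_k=0$. If $b_k\ge0$, it is a solution.

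Suppose that $b_k<0$. Since $y_k\ge0$ at $p$, the coordinate $y_k$ is not constant on $L$, and it vanishes at a point of the segment from $p$ to $(a,b)$. That point is feasible, because all the other coordinates are nonnegative at both ends of the segment. By (∗) there is a partial solution $(c,d)$ with $d_k=0$. Now (3) and (4) give

$$0\le(a-c)^T(b-d)=-\sum_{i<k}(a_id_i+c_ib_i)-c_kb_k\le-c_kb_k.$$

As $b_k<0$, it follows that $c_k\ge0$, and so $(c,d)$ is a solution. □

Notice that the proof remains valid when $R$ is replaced by any ordered field. When $L$ is the graph of an affine map, Theorem 1 is Cottle's theorem [2].

**3. Solvability over polyhedral cones.** It remains to express the problem in terms of the generators of $P$. This is a standard device; for the role of polyhedrality in such existence theorems, see Gowda and Seidman [7].

THEOREM 2. (Berman [1, Theorem 7].) *Let $P\subset C^n$ be a polyhedral cone, let $q\in C^n$, and let $M\in C^{n\times n}$ be positive semidefinite, not necessarily Hermitian. If some vector satisfies* (1), *then some vector satisfies both* (1) *and* (2).

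**Proof.** Write $P=AR^k_+$, and put

$$L=\{(x,y)\in R^k\times R^k\mid y=\operatorname{Re}\,[A^H(q+MAx)]\},$$

where the real part is taken componentwise. As the graph of a real affine map, $L$ is an affine subspace of dimension $k$. For $(x,y)\in L$ and every $u\in R^k$,

$$u^Ty=\operatorname{Re}\,(Au)^H(q+MAx). \tag{5}$$

Hence, for $(x,y),(x',y')\in L$ and $h=A(x-x')$,

$$(x-x')^T(y-y')=\operatorname{Re} h^HMh\ge0,$$

so $L$ is monotone. Letting $u$ range over $R^k_+$ in (5) shows that

$$y\ge0\iff q+MAx\in P^*. \tag{6}$$

A vector satisfying (1) has the form $Ax$ with $x\ge0$, and by (6) it gives a feasible point of $L$. By Theorem 1, $L$ contains a solution $(\hat x,\hat y)$. The vector $z=A\hat x$ satisfies (1) by (6), and (5) with $u=\hat x$ gives

$$\operatorname{Re} z^H(q+Mz)=\hat x^T\hat y=0.\qquad\square$$

Notice that no condition was placed on $A$. In particular, $P$ need not be pointed or have interior points.
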